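# Certificate Horizons for Growing Corpora: Sharp Limits on Forecasting Per-Domain Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A per-domain contamination certificate is calibrated on one corpus, and corpora grow. We ask how far ahead such a certificate can see. Suppose a stack retrieves $M$ candidates and serves the $K$ that a reranker prefers, today's corpus is a random $1/t$ sample of the future one, and the calibration set has $n$ effectively non-overlapping queries. With no model of the scores, the minimax error in forecasting future contamination has order $\min\{1,w/K\}$, where $w=\sqrt{M(t-1)/\ln n}$, once $w$ and $n$ exceed absolute constants. The certifiable growth factor therefore scales as $K^2\ln n/M$, and reranking shortens it by a factor $M/K$. We also find the exact asymptotic constant, which is $\pi/4$ without reranking and $\pi/2$ with deep reranking. Subsampling acts on ranks as a diffusion, and the optimal forecaster runs that diffusion backward.

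## 1 Introduction

Manoharan [1] measures a retrieval stack by its *contamination rate* (CSCR), the share of served documents whose domain differs from the query's. The C3R layer of that paper certifies a contamination budget for each domain. The certificate concerns a fixed pool of documents, and the same paper finds that contamination depends strongly on the pool.

Growth alone can break the certificate, even when the domain mix is unchanged. Suppose the best $K$ documents for a query are foreign and all later ones are in-domain. Without reranking, contamination is $1$ on the full corpus and $1/t$ on average on a random $1/t$ sample. A deployer who calibrates on a pilot index thus needs a forecast. We determine how accurate that forecast can be.

**Contributions.**

1. **The forecasting limit (Section 4).** Theorem 1 gives matching upper and lower bounds, uniformly in the growth factor, list length, candidate depth and number of queries. The lower bound covers every forecaster, including those that read the scores.
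2. **Exact constants (Section 4).** Theorem 2 gives the leading constant, both without reranking and with deep reranking.
3. **An optimal forecasting layer (Section 5).** The forecaster is a signed average of counts on the pilot. All queries share one pilot, and the stack stays frozen.

**Results preview.** Without reranking, the error tends to zero throughout $1\ll K\ll t\ll K\ln n$. In that range a typical query has *none* of its future top $K$ documents in the pilot. In the other direction, halving the error requires raising $n$ to the fourth power. For the list sizes of [1], $K=10$ and $M=100$, the factor $K^2/M$ is $1$, against $10$ without a reranker. These are worst-case scaling laws, and we report no experiments.

## 2 Related Work

**Retrieval quality and collection size.** Hawking and Robertson [2] study how precision changes with collection size. Madigan, Vardi and Weissman [3] and Meivar and Avidan [4] extrapolate by modeling score tails. Krichene and Rendle [5] show that sampled ranking metrics are biased and correct them by reweighting sampled ranks, an idea we also use. Zheng, Achanta and Benjamini [6] extrapolate accuracy to more classes. We know of no earlier minimax rate for top-$K$ contamination or precision under growth.

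**Estimation from thinned counts.** Good and Toulmin [7] forecast unseen species with signed weights, and Orlitsky, Suresh and Wu [8] show that the horizon there is logarithmic. The closest statistical work is on lossy population recovery [9] and on Bernoulli sampling of a finite population [10], where Laguerre polynomials appear. Errors of the shape $\sqrt{\text{variance}/\ln n}$ are known for Lipschitz functionals of one Gaussian, binomial or Poisson parameter [11–13], and they suggest the order of Theorem 1 when $M=K$.

Here each query hides an entire labeled list under two orders, and the queries share their sample. We obtain the joint dependence on $M$ and $K$. Our exact constants hold even where the counts are far from Gaussian.

**Borrowed tools.** Binomial thinning is photon loss in quantum optics, where it is undone by spectral cutoff [14]. We take that view, together with the displacement operators of [15]. The two-prior method is as in [11], and the extremal approximation to the sign function is classical [16].

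## 3 Problem Setup

**Stack and contamination.** Each query $q$ has a *retriever order* and a *reranker order* on documents. The stack takes the first $M$ documents in the retriever order and serves the first $K\le M$ of them in the reranker order. When $M=K$ the reranker has no effect. Ranks start at $0$.

A document is *flagged* for $q$ if its domain differs from that of $q$. The loss $\ell_q$ is the number of flagged served documents divided by $K$. A fixed demotion rule is covered by unflagging the demoted documents and placing them last in the reranker order. Then $\ell_q$ equals CSCR whenever the served list is full.

**Pilot and target.** Fix a domain and calibration queries $q_1,\dots,q_N$ from it. The target is their contamination on the full corpus,
$$R=\frac1N\sum_{i=1}^N\ell_{q_i}.$$
The full corpus is an arbitrary unknown finite set. A forecaster knows the stack, the queries and the parameters below. It sees only a subset of the corpus, the *pilot*, with provenance. Query labels are used for calibration only.

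## 4 The Forecasting Limit

**Assumption 1 (Frozen orders).** Both orders are strict, and the comparison of two documents depends only on those documents and the query.

**Assumption 2 (Random pilot).** Each document enters the pilot independently with probability $p=1/t$, where $t\ge2$.

**Assumption 3 (Limited overlap).** Let $n\ge3$ be an integer and $D=\lceil32(M+t\ln^2n)\rceil$. Say that two queries overlap if their first $D$ documents in the retriever order on the full corpus intersect. At most a fraction $1/n$ of the $N^2$ ordered pairs of queries overlap.

Thus $n=N$ for disjoint lists, and repeating every query does not increase $n$. Define
$$\mathcal E=\inf_{\hat R}\ \sup\ \mathbb E|\hat R-R|,\qquad w=\sqrt{\frac{M(t-1)}{\ln n}}.$$
The infimum is over randomized forecasters. The supremum is over stacks, corpora and query sets that satisfy the assumptions. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

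**Theorem 1 (Minimax rate).** *There are absolute constants $n_0,w_0$ such that, whenever $n\ge n_0$ and $w\ge w_0$,*
$$\mathcal E\asymp\min\{1,\;w/K\}.$$
*Moreover, for all parameters and every $\delta\in(0,1)$ with $n\delta^2\ge3$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$|\hat R-R|\lesssim\frac1K\left(1+\sqrt{\frac{Mt}{\ln(n\delta^2)}}\right).\tag{1}$$

**Theorem 2 (Exact constants).** *Let $n\to\infty$ with $w\to\infty$, $w/K\to0$ and $\ln K=o(\ln n)$. Then*
$$\mathcal E\sim\frac\pi4\cdot\frac wK\quad\text{if }M=K,\qquad\qquad\mathcal E\sim\frac\pi2\cdot\frac wK\quad\text{if }M/K\to\infty.$$

For example, $M=K=\lceil\ln^2n\rceil$ qualifies for every $2\le t=o(\ln^3n)$.

**Intuition.** One pilot list locates the future rank $M$ to within about $\sqrt{Mt}+t$ positions. Many lists allow part of this blur to be undone, down to resolution $w$. Each misplaced position can change one served document, which costs $1/K$. The hard cutoff to locate is the candidate boundary, because the reranker can promote documents from there. The proofs are in Appendices B and C.

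**Horizon corollary.** For $\varepsilon$ between a large multiple of $1/K$ and a small constant, Theorem 1 says that the largest growth factor at which error $\varepsilon$ is attainable is
$$t_{\max}\asymp\frac{\varepsilon^2K^2\ln n}{M},$$
provided $n$ and this quantity exceed a constant.

**Population certificates.** Suppose the queries are i.i.d. and independent of the corpus and the pilot. Adding the slack (1) and the Hoeffding margin $\sqrt{\ln(1/\delta)/(2N)}$ to $\hat R$ certifies the domain's population risk. The probability that Assumption 3 holds and this certificate fails is at most $2\delta$. A union bound covers several domains and demotion settings.

**Unequal growth.** If the domains grow by different known factors, Theorem 1 holds with $t$ equal to the largest. For the upper bound, thin the pilot to a common rate. The lower bound hides documents of only one domain, which may be the query's own or another (Appendix B.2). So one fast-growing domain limits the worst-case certificate of every domain.

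## 5 The Forecasting Layer

**Ranks under sampling.** Define
$$B_p(r,j)=\binom rjp^j(1-p)^{r-j},\qquad B_p^\dagger(j,r)=pB_p(r,j).$$
The first is the law of the number of sampled documents ahead of rank $r$. The second is the law of the true rank of the sample's rank-$j$ document in an infinite list.

Let $\psi_r(x)=e^{-x/2}L_r(x)$, where $L_r$ is the Laguerre polynomial. We use these standard facts [17]. The $\psi_r$ form an orthonormal basis of $L^2(0,\infty)$, they satisfy $|\psi_r|\le1$, and
$$xL_r=(2r+1)L_r-(r+1)L_{r+1}-rL_{r-1},\qquad L_r(x)=\sum_jB_p(r,j)L_j(tx).$$
For a summable row vector $\nu$ write $\hat\nu=\sum_r\nu(r)\psi_r$, so that $\|\hat\nu\|_2=\|\nu\|_2$. Multiplication by $x$ corresponds to the operator
$$(\Delta g)(r)=(2r+1)g(r)-(r+1)g(r+1)-rg(r-1).$$
Here $-\Delta$ generates a walk on ranks that moves up at rate $r+1$ and down at rate $r$.

**Lemma 1 (Sampling is a diffusion).** *For summable $\nu$ and $a$,*
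$$\widehat{\nu B_p}(tx)=e^{-(t-1)x/2}\,\hat\nu(x),\qquad\widehat{aB_p^\dagger}(x)=e^{-(t-1)x/2}\,\hat a(tx).$$
*In particular $B_pB_p^\dagger=e^{-(t-1)\Delta}$.*

*Proof.* The first identity is the formula for $L_r(x)$ above, multiplied by $e^{-tx/2}$. By orthonormality it gives
$$pB_p(r,j)=\int_0^\infty e^{-(t-1)x/2}\psi_j(tx)\psi_r(x)\,dx.$$
Read as an expansion in $r$, this is the second identity for $a=\delta_j$. Linearity gives the rest. ∎

**Filters.** A *filter* is a smooth even real function $\mu$ supported in $[-2,2]$. Let $\|\mu\|_{(k)}$ be the $C^{2k+3}$ norm of the smooth function $\xi\mapsto\mu(|\xi|)$ on $\mathbb R^2$. Let $\check\mu$ be the function on $\mathbb R$ with $\int e^{i\xi u}\check\mu(u)\,du=\mu(\xi)$. For $X>0$ define the symmetric kernel and scale
$$P_{\mu,X}(r,s)=\int_0^\infty\mu\big(\sqrt{x/X}\big)\psi_r(x)\psi_s(x)\,dx,\qquad\omega_r=1+\sqrt{r/X}+1/X.$$
Applying this kernel multiplies $\hat\nu(x)$ by $\mu(\sqrt{x/X})$.

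**Lemma 2 (Filters are local).**

(a) *Every row of $P_{\mu,X}$ sums to $\mu(0)$, and for each integer $k\ge0$,*
$$\sum_s|P_{\mu,X}(r,s)|\,|s-r|^k\lesssim_k\|\mu\|_{(k)}\,\omega_r^k.$$

(b) *Fix $\mu$ and put $v=\sqrt{r/X}$. If $v\to\infty$ and $v/r\to0$, then*
$$\sum_sP_{\mu,X}(r,s)\,F\Big(\frac{s-r}v\Big)\to\int F\check\mu$$
*uniformly over $1$-Lipschitz $F$ with $F(0)=0$.*

The proof is in Appendix A.

**Signed weights.** Fix a filter $\mu$ supported in $[-1,1]$ with $\mu(0)=1$. Given a target rank $r$, a rate $p=1/t$ and a level $L\ge1$, set
$$X=\frac L{t-1},\qquad\tilde\mu(\xi)=e^{L\xi^2}\mu(\xi),\qquad a_{r,p,L}=B_p(r,\cdot)\,P_{\tilde\mu,tX}.$$

**Lemma 3 (The weights undo the diffusion).** *The vector $a=a_{r,p,L}$ sums to one and satisfies $aB_p^\dagger=P_{\mu,X}(r,\cdot)$. With constants depending on $\mu$,*
$$\|a\|_2^2\lesssim te^L,\qquad\sum_j|a(j)|\,|j-pr|^k\lesssim_kL^{2k+3}e^L(1+\sqrt{pr})^k.$$

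*Proof.* The sum is $\tilde\mu(0)=1$. By Lemma 1,
$$\hat a(tx)=e^{(t-1)x/2}\mu\big(\sqrt{x/X}\big)\psi_r(x).$$
The second identity of Lemma 1 then gives the formula for $aB_p^\dagger$, and Parseval gives the bound on $\|a\|_2$.

For the moments, apply Lemma 2(a) at row $i\sim\mathrm{Bin}(r,p)$. Its scale is at most $2+\sqrt i$ because $tX\ge1$, and $\|\tilde\mu\|_{(k)}\lesssim_kL^{2k+3}e^L$. Finally, $\mathbb E(2+\sqrt i+|i-pr|)^k\lesssim_k(1+\sqrt{pr})^k$. ∎

**Independent subsamples.** If $p_1+\dots+p_4\le p$, the pilot can simulate four *independent* Bernoulli samples $S_1,\dots,S_4$ of the full corpus with these rates. Let $p_\cup=1-\prod_i(1-p_i)\le p$. Keep each pilot document with probability $p_\cup/p$, and draw its four memberships from the product law conditioned on at least one membership.

> **Algorithm 1: Contamination forecast**
>
> *Prepare.* Form $S_1,\dots,S_4$. Set $a=a_{M,p_1,L_1}$ and $b=a_{K,p_2,L_2}$. The defaults are $p_i=p/4$ and $L_1=L_2=1+\frac18\ln(n\delta^2)$.
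>
> *For each query:*
>
> 1. Keep the documents ahead of the rank-$\lfloor p_4D/2\rfloor$ member of $S_4$ in the retriever order.
> 2. For each $j$, take as candidates the kept documents ahead of the rank-$j$ member of $S_1$ in that order.
> 3. For each $k$, take the candidates ahead of the rank-$k$ candidate from $S_2$ in the reranker order. Let $Z(j,k)$ be $1/p_3$ times the number of these that are flagged and lie in $S_3$.
> 4. Set $\hat\ell_q=K^{-1}\sum_{j,k}a(j)b(k)Z(j,k)$.
>
> If a cutoff document does not exist, take the whole list. *Output* $\hat R$, the average of the $\hat\ell_{q_i}$ clipped to $[0,1]$.

Computing $Z(j,k)$ requires only comparisons between pilot documents.

## 6 Conclusion

Contamination can be certified ahead of corpus growth up to a factor of order $K^2\ln n/M$, and no forecaster does better in the worst case. Halving the candidate depth extends this horizon as much as squaring the effective number of queries.

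**Scope and limitations.**

- Assumption 3 concerns the full corpus, and the pilot cannot verify it.
- The upper bounds exclude orders that change with the corpus, including the reciprocal rank fusion used in [1]. They also divide by $K$ when demotion leaves a short list.
- The lower bounds use worst-case corpora. A generative model of documents or scores can permit better forecasts.
- We do not determine the rate when $w<w_0$, where the error is already $O(1/K)$, or the exact constant when $M/K$ tends to a finite limit above one.

**Future work.** Rank fusion, and growth that is not random, are the next cases to settle.

## Appendix A. Proof of Lemma 2

**A positive kernel.** On $\ell^2$ with basis $e_0,e_1,\dots$, let $\mathsf Ae_r=\sqrt r\,e_{r-1}$, and let $W(\xi)=\exp(\xi\mathsf A^*-\bar\xi\mathsf A)$ for $\xi\in\mathbb C$. These unitary operators satisfy [15]
$$W(\xi)^*\mathsf AW(\xi)=\mathsf A+\xi,\qquad\langle e_r,W(\xi)e_r\rangle=\psi_r(|\xi|^2),$$
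$$|\langle f,g\rangle|^2=\frac1\pi\int_{\mathbb C}\langle f,W(\xi)f\rangle\,\overline{\langle g,W(\xi)g\rangle}\,d^2\xi.$$
Take $f=W(\alpha)e_r$ with $\alpha\ge0$, and $g=e_s$. Then $\langle f,W(\xi)f\rangle=e^{\alpha(\xi-\bar\xi)}\psi_r(|\xi|^2)$. In polar coordinates, with $J_0$ the Bessel function,
$$Q_\alpha(r,s):=|\langle e_s,W(\alpha)e_r\rangle|^2=\int_0^\infty J_0(2\alpha\sqrt x)\psi_r(x)\psi_s(x)\,dx.$$

By unitarity each row of $Q_\alpha$ is a probability vector. Its $k$-th moment about $r$ is the $(r,r)$ entry of $T^k$, where $T=(\mathsf A^*+\alpha)(\mathsf A+\alpha)-r$. This matrix is symmetric and tridiagonal, with
$$T(s,s)=s-r+\alpha^2,\qquad T(s,s+1)=\alpha\sqrt{s+1}.$$
The moment is a sum over at most $3^k$ closed walks, all within distance $k$ of $r$. Hence, using Jensen's inequality for odd $k$,
$$\sum_sQ_\alpha(r,s)|s-r|^k\lesssim_k(1+\alpha\sqrt{r+1}+\alpha^2)^k.\tag{2}$$

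**Part (a).** Fourier inversion in the plane, averaged over directions, gives
$$\mu(\rho)=\int_{\mathbb R^2}J_0(2\rho|z|)\kappa(z)\,dz,\qquad|\kappa(z)|\lesssim_k\|\mu\|_{(k)}(1+|z|)^{-2k-3}.$$
Therefore $P_{\mu,X}=\int Q_{|z|/\sqrt X}\,\kappa(z)\,dz$, and its rows sum to $\int\kappa=\mu(0)$. At $\alpha=|z|/\sqrt X$ the right side of (2) is $\lesssim_k(1+|z|)^{2k}\omega_r^k$. Integrating proves (a).

**Part (b).** Here $r\to\infty$ and $1/X=v^2/r=o(v)$, so $\omega_r\sim v$. Fix $z$. Near index $r$, the diagonal entries of $T/v$ tend to $0$ and the off-diagonal entries tend to $|z|$. So all moments of $(s-r)/v$ converge to those of $2|z|\cos\Theta$, with $\Theta$ a uniform angle. This bounded variable has characteristic function $J_0(2\xi|z|)$.

Dominated convergence in $z$ gives the claim for each $F$, since the limiting signed measure has Fourier transform $\mu$. Uniformity follows from the Arzelà–Ascoli theorem and part (a) with $k=2$. ∎

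## Appendix B. Proof of Theorem 1

### B.1 Upper bound

Clipping cannot increase the error, so we ignore it. Extend every list by infinitely many unflagged dummy documents, placed last and sampled independently. This does not change $Z$.

**One query.** Condition on $S_4$, which fixes the kept list. Let $G(m,k)$ count the flagged documents among the reranker's top $k$ of the first $m$ kept documents. Raising either argument by one adds or replaces at most one document, so $G$ is $1$-Lipschitz in each argument.

For fixed $(j,k)$, let $m$ and $r$ be the true ranks of the cutoffs in steps 2 and 3. They are independent, with laws $B^\dagger_{p_1}(j,\cdot)$ and $B^\dagger_{p_2}(k,\cdot)$. Given $S_1$ and $S_2$, the count $Z(j,k)$ has mean $G(m,r)$ and variance at most $r/p_3$.

Put $t_i=1/p_i$ and $P_i=P_{\mu,L_i/(t_i-1)}$, with scales $\omega^{(i)}$. Lemma 3 gives
$$K\,\mathbb E\hat\ell_q=\sum_{m,r}P_1(M,m)P_2(K,r)G(m,r).$$
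By Lemma 2(a),
$$|K\,\mathbb E\hat\ell_q-G(M,K)|\le\Big|\sum_mP_1(M,m)\big(G(m,K)-G(M,K)\big)\Big|+O\big(\omega^{(2)}_K\big).\tag{3}$$
With the default rates and $L_1=L_2=L$, the right side is $\lesssim1+\sqrt{Mt/L}+t/L$.

The rank $m$ has mean $t_1(j+1)-1$ and variance at most $t_1^2(j+1)$, and likewise for $r$. With the default rates it follows that
$$\|Z(j,k)-G(M,K)\|_{L^2}\lesssim t|j-p_1M|+t|k-p_2K|+\sqrt{Mt}+t.$$
Minkowski's inequality and Lemma 3 now give, for an absolute $C\ge1$,
$$\|\hat\ell_q-G(M,K)/K\|_{L^2}\le\sigma:=Ce^{3L}(\sqrt{Mt}+t)/K.$$

**Truncation.** Let $\Gamma$ be the length of the kept list. Since $D\ge32M$, Chernoff bounds give
$$\Pr(\Gamma\notin[M,D])\le\Pr\big(\mathrm{Bin}(M,p_4)\ge\tfrac12p_4D\big)+\Pr\big(\mathrm{Bin}(D,p_4)\le\tfrac12p_4D\big)\le\eta:=2e^{-p_4D/8}.$$
Let $\hat\ell_q'$ be the estimate obtained when $\Gamma$ is clipped to $[M,D]$. For this list $G(M,K)=K\ell_q$, and $\hat\ell'_q$ depends only on the memberships of the first $D$ documents. Conditioning on $S_4$ shows that $\mathbb E|\hat\ell_q-\hat\ell_q'|\le\eta(1+2\sigma)$.

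**Averaging.** Let $\bar R=N^{-1}\sum_i\mathbb E\hat\ell'_{q_i}$. Then (3) bounds $K|\bar R-R|$. The primed estimates of non-overlapping queries are independent, so Assumption 3 gives
$$\mathbb E|\hat R-\bar R|\le\sigma/\sqrt n+\eta(1+2\sigma).\tag{4}$$
With the default rates, $\eta\le2e^{-M/t}/n$. Also $e^{-M/t}\le\sqrt{t/M}\le\sigma$, because $K\le M$. So (4) is $\lesssim\sigma/\sqrt n$.

The default $L$ satisfies $\delta\sqrt n=e^{4(L-1)}$. By Markov's inequality, with probability at least $1-\delta$,
$$K|\hat R-R|\lesssim1+\sqrt{Mt/L}+t/L+e^{-L}(\sqrt{Mt}+t)\lesssim1+\sqrt{Mt/L}+t/L.$$
If $t/L\le M$, then $t/L\le\sqrt{Mt/L}$ and (1) follows. Otherwise $\sqrt{Mt/L}>K$ and (1) is trivial. Setting $\delta=1$ and using (4) directly bounds the expected error. ∎

### B.2 Lower bound

**Hard instances.** Take $N=n$ queries with private documents. The retriever order of a query begins with a *head* of $\theta$ in-domain documents, drawn i.i.d. from a fixed atomless law. A fixed *tail* of $D$ documents follows, with flags $f_1,\dots,f_D$. The other queries' documents come last, so Assumption 3 holds. The reranker reverses the retriever order. With $f_i=0$ for $i\le0$, the loss is
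$$\Phi(\theta)=\frac1K\sum_{i=M-K+1}^Mf_{i-\theta}.\tag{5}$$

The pilot, including its scores, depends on $\theta$ only through a $\mathrm{Bin}(\theta,p)$ count. Draw the $n$ head sizes i.i.d. from one of two priors $\pi_\pm$. Let $\mathrm{TV}$ be the total variation distance between the laws $(\pi_\pm B_p)^{\otimes n}$. Then
$$\mathcal E\ge\tfrac12|\pi_+\Phi-\pi_-\Phi|\,(1-\mathrm{TV})-\max_\pm\sqrt{\operatorname{Var}_{\pi_\pm}(\Phi)/n}.\tag{6}$$
To see this, integrate $|\hat R-\pi_+\Phi|+|\hat R-\pi_-\Phi|\ge|\pi_+\Phi-\pi_-\Phi|$ against the minimum of the two pilot laws. The last term bounds the mean distance from $R$ to $\pi_\pm\Phi$.

Now flag the whole tail, so that $\Phi(\theta)=\min\{K,(M-\theta)_+\}/K$. A foreign head with an in-domain tail gives $1-\Phi$ and works equally well. Set
$$L=8\ln n,\quad X=\frac L{t-1},\quad v=\sqrt{M/X}=\frac w{\sqrt8},\quad\beta=\min\{1,v/K\}.$$
Let $h=\min\{\lceil K/2\rceil,\lfloor c_1v\rfloor\}$ for a small absolute $c_1\le1$. Take $w_0$ large enough that $h\ge1$. Note that $\min\{1,\omega_M/K\}\le3\beta$, because $v\le K$ implies $1/X=v^2/M\le v$.

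**A perturbation at the kink.** Define $g$ to vanish outside $(M-h,M+h)$, with
$$s\big(g(s)-g(s-1)\big)=\begin{cases}\gamma,&M-h<s\le M,\\ \gamma-1,&M<s\le M+h.\end{cases}$$
Here $\gamma=H_+/(H_-+H_+)$, where $H_-$ and $H_+$ are the sums of $1/s$ over the first and second range. Since $2h\le M+1$, we have $H_-\le2H_+$, so $\gamma\ge1/3$. Moreover,
$$0\le g\le h/M,\qquad\Delta g=\delta_M-\gamma\delta_{M-h}-(1-\gamma)\delta_{M+h}.$$

Fix a filter $0\le\mu\le1$ that equals $1$ on $[-1,1]$, and let $\nu=(\Delta g)(I-P_{\mu,X})$. By Lemma 2(a),
$$\sum_r\nu(r)=0,\qquad\|\nu\|_1\lesssim1,\qquad\sum_r|\nu(r)|(r-M)^2\lesssim\omega_M^2.\tag{7}$$

**It moves the target.** We have $(\Delta g)P_{\mu,X}=X\,gP'$, where $P'$ is the kernel of the filter $\xi^2\mu(\xi)$. The rows of $P'$ sum to zero, and $\Phi$ is $(1/K)$-Lipschitz with values in $[0,1]$. Hence $|P'\Phi|\lesssim\beta\le v/K$ on the support of $g$. Since $X\|g\|_1\le2h^2/v^2$,
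$$|\nu\Phi|\ge\frac h{3K}-O\Big(\frac{h^2}{vK}\Big)\ge\frac h{6K}\gtrsim\beta$$
when $c_1$ is small enough.

**The pilot cannot detect it.** The function $\hat\nu$ vanishes on $[0,X]$, and $|\hat\nu(x)|\le x|\hat g(x)|$ elsewhere. Also $x^2e^{-(t-1)x}$ decreases for $x\ge X$. Using Lemma 1, $tX\le2L$, $\|g\|_2^2\le2h^3/M^2$ and $Xh^2\le M$,
$$\|\nu B_p\|_2^2=t\int e^{-(t-1)x}\hat\nu(x)^2dx\le tX^2e^{-L}\|g\|_2^2\le4Le^{-L}\frac hM.$$

Put $\Sigma=1+\sqrt{pM}$. Then $\Sigma h/M\le2$ and $p\omega_M\le2\Sigma$. By (7) and the binomial variance,
$$\sum_j|(\nu B_p)(j)|(j-pM)^2\lesssim\Sigma^2.$$
Apply Cauchy–Schwarz on $|j-pM|\le n\Sigma$ and Chebyshev's inequality outside it. This gives
$$\|\nu B_p\|_1\lesssim\sqrt{nLe^{-L}}+n^{-2}\lesssim n^{-2}.$$

**Priors.** Choose an absolute $C_1\ge\|\nu\|_1$. Let $\nu_\pm$ be the positive and negative parts of $\nu$, and set
$$\pi_\pm=\frac{\nu_\pm}{C_1}+\Big(1-\frac{\|\nu\|_1}{2C_1}\Big)\delta_M.$$
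Then $|\pi_+\Phi-\pi_-\Phi|\gtrsim\beta$ and $\mathrm{TV}\lesssim1/n$. By (7) and $\Phi(M)=0$, both variances are $\lesssim\beta^2$. For $n\ge n_0$, inequality (6) gives $\mathcal E\gtrsim\beta$. ∎

## Appendix C. Proof of Theorem 2

Since $M(t-1)=w^2\ln n$, the hypotheses imply that $K$, $M$ and $t$ are all $n^{o(1)}$. Fix a small $\varepsilon>0$. We take $n\to\infty$ first and $\varepsilon\to0$ last.

We use one elementary fact. Let $\theta_0$ be a fixed real number, and suppose $\sum_j|u(j)|(j+1)^k\le n^{1+o(1)}$ for every fixed $k$. Then
$$\|u\|_2\le n^{\theta_0+o(1)}\quad\Longrightarrow\quad\sum_j|u(j)|(j+1)\le n^{\theta_0+o(1)}.\tag{8}$$
Indeed, splitting the sum at $j+1=n^\zeta$ bounds it by $n^{3\zeta/2}\|u\|_2+n^{1-(k-1)\zeta+o(1)}$. Take $\zeta$ small and then $k$ large.

### C.1 Upper bound

**The extremal filter.** There is an odd real entire function $H$ of exponential type $1$ with $\|H-\operatorname{sgn}\|_{L^1(\mathbb R)}=\pi$ [16]. We smooth it as follows.

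Take a filter $\mu_0$ supported in $[-1,1]$ with $\mu_0(0)=1$, and let $H_0(u)=2\int_0^u\check\mu_0$. Then $H-H_0$ is integrable with spectrum in $[-1,1]$. Let $\varphi$ be a real even Schwartz function with spectrum in $[-1,1]$ and $\varphi(0)=1$. Put
$$H_1(u)=H_0(u)+(H-H_0)(u)\,\varphi(\zeta u).$$
As $\zeta\to0$, $\|H_1-H\|_1\to0$. The Fourier transform of $H_1'/2$ is smooth, even, equal to $1$ at $0$, and supported in $[-1-\zeta,1+\zeta]$. For Lipschitz $F$ with $F(0)=0$, integration by parts gives
$$\tfrac12\int FH_1'=\tfrac12\int F'(\operatorname{sgn}-H_1).$$
After rescaling, we obtain a filter $\mu$ supported in $[-1,1]$, with $\mu(0)=1$, such that
$$\Big|\int F\check\mu\Big|\le\frac\pi2+\varepsilon\quad\text{for all $1$-Lipschitz $F$ with $F(0)=0$.}\tag{9}$$

**Bias.** Run Algorithm 1 with this filter and
$$p_1=(1-3\varepsilon)p,\quad p_2=p_3=p_4=\varepsilon p,\quad L_1=(1-2\varepsilon)\ln n,\quad L_2=\varepsilon\ln n.$$
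Lemma 2(b) applies to $P_1$ at row $M$, with $v=(1+O(\varepsilon))w$.

If $M/K\to\infty$, then (9) bounds the first term of (3) by $(\pi/2+O(\varepsilon))w$. The second term is $O_\varepsilon(1+w\sqrt{K/M}+w^2/M)=o(w)$.

If $M=K$, omit the cutoff in step 3 and the weights $b$. The relevant function is then $G(m,\infty)$, which equals $G(K,K)$ at $m=K$ and has increments in $\{0,1\}$. It is therefore $m/2$ plus a $\frac12$-Lipschitz function. The linear part contributes bias $o(w)$, because $\check\mu$ is even. The rest contributes at most $(\pi/4+O(\varepsilon))w$.

**Noise.** The rank moments in B.1 give $\|Z(j,k)-G(M,K)\|_{L^2}\le n^{o(1)}(j+1)(k+1)$, without the factor $k+1$ when $M=K$. By Lemma 3 and (8), we may take
$$\sigma=e^{(L_1+L_2)/2}n^{o(1)}=n^{(1-\varepsilon)/2+o(1)}.$$
Also $\eta\le2e^{-4\varepsilon\ln^2n}$. So (4) is at most $n^{-\varepsilon/2+o(1)}=o(w/K)$. This proves both upper bounds.

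### C.2 Lower bound

Let $\varrho=\frac12$ if $M=K$, and $\varrho=1$ if $M/K\to\infty$. Choose integers $h$ with $w\ll h\ll K$. Put $r_0=K-h$ in the first case and $r_0=M-K-h$ in the second, so that $r_0\sim M$. Set
$$L=(1+\varepsilon)\ln n,\qquad X=\frac L{t-1},\qquad v=\sqrt{r_0/X}\sim\frac w{\sqrt{1+\varepsilon}}.$$

**A triangular loss.** Let $\lambda=1+2\varepsilon$, and let $\Lambda(u)$ be the distance from $u$ to $(2\pi/\lambda)\mathbb Z$. By (5),
$$K\Phi(\theta+1)-K\Phi(\theta)=f_{M-K-\theta}-f_{M-\theta}.$$
For $r_0-h\le\theta<r_0+h$, these increments involve distinct tail flags. They can be chosen freely in $\{-1,0\}$ when $M=K$, and in $\{-1,1\}$ in the other case. Choose them so that the $1$-Lipschitz functions
$$u\mapsto\frac Kv\big(\Phi(r_0+uv)-\Phi(r_0)\big),$$
interpolated linearly, converge locally uniformly to $\varrho\Lambda(u)-(1-\varrho)u$.

**Two interleaved combs.** Let $e$ be a Schwartz probability density with spectrum in $(-\varepsilon,\varepsilon)$. Integrating a continuous $(2\pi/\lambda)$-periodic function against $e$ returns its mean. Let $\mathcal F$ be a Fejér kernel with mean one, and put
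$$\chi(u)=e(u)\big(\mathcal F(\lambda u-\pi)-\mathcal F(\lambda u)\big).$$
Then $\|\chi\|_1\le2$, and the spectrum of $\chi$ lies in $|\xi|>1+\varepsilon$. In particular $\int\chi=\int u\chi=0$. If the fixed order of $\mathcal F$ is large enough, then $\int\chi\Lambda\ge(1-\varepsilon)\pi/\lambda$.

Take a filter $0\le\mu\le1$ that equals $1$ on $[-1,1]$ and is supported in $[-1-\varepsilon,1+\varepsilon]$. Write $P=P_{\mu,X}$, and for $r\ge0$ define
$$\nu_0(r)=\frac1v\chi\Big(\frac{r-r_0}v\Big),\qquad\nu=\nu_0(I-P).$$
Then $\sum_r\nu(r)=0$. Since $\omega_r\lesssim v+|r-r_0|$, Lemma 2(a) shows that $|\nu_0|$ and $|\nu_0P|$ have $k$-th absolute moments $O_{k,\varepsilon}(v^k)$ about $r_0$.

By the symmetry of $P$ and Lemma 2, the quantity $v\,(\nu_0P)(r_0+\lfloor uv\rfloor)$ is bounded and tends to $(\chi*\check\mu)(u)$. This limit is zero, because the two spectra are disjoint. Bounded convergence and the moment bounds give
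$$\sum_s|(\nu_0P)(s)|\big(1+|s-r_0|/v\big)\to0.$$
Consequently, by Riemann sums,
$$\|\nu\|_1\le2+o(1),\qquad\frac Kv\,\nu\Phi\to\varrho\int\chi\Lambda\ge\varrho\,\frac{(1-\varepsilon)\pi}\lambda.\tag{10}$$

**Indistinguishability.** The function $\hat\nu$ vanishes on $[0,X]$. By Lemma 1,
$$\|\nu B_p\|_2^2\le te^{-L}\|\nu\|_2^2\le n^{-1-\varepsilon+o(1)}.$$
Every fixed moment of $|\nu B_p|$ is at most $n^{o(1)}$. So (8) yields
$$\sum_j(j+1)|(\nu B_p)(j)|\le n^{-(1+\varepsilon)/2+o(1)}.$$

Let $\pi_0(r)=1/((r+1)(r+2))$, which is a probability vector and is convex in $r$. The law $B_p^\dagger(j,\cdot)$ has mean $t(j+1)-1$. Jensen's inequality gives
$$(\pi_0B_p)(j)=t\sum_rB_p^\dagger(j,r)\pi_0(r)\ge\frac1{2t(j+1)^2}.$$
Set $\pi_\pm=(1-\varepsilon)\nu_\pm+\varepsilon'\pi_0$, where $\varepsilon'$ normalizes both priors. By (10), $\varepsilon'\ge\varepsilon/2$ for large $n$. The chi-squared divergence between $\pi_+B_p$ and $\pi_-B_p$ is therefore at most
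$$\frac{4t}\varepsilon\sum_j(j+1)^2(\nu B_p)(j)^2\le n^{-1-\varepsilon+o(1)}.$$

Hence $\mathrm{TV}\to0$ in (6). The variance term there is at most $n^{-1/2}=o(w/K)$. Combining (6) and (10),
$$\mathcal E\ge\big(1-O(\varepsilon)-o(1)\big)\,\varrho\,\frac\pi2\cdot\frac wK.$$
Letting $\varepsilon\to0$ completes the proof. ∎
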